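\documentclass[12pt,letterpaper,notitlepage]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\allowdisplaybreaks
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Minimax Estimation of Population Size with Link-Tracing Sampling when Initial Selection Probabilities Are Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The size of a networked population is estimated from seeds whose selection probabilities are unknown and may differ from unit to unit, subject only to a lower bound of a fixed fraction (less than one) of the uniform probability. Links are assumed to be reciprocated, the network to be connected, and every nominee to be identifiable and available for interview. No strata, network model or mixing condition is used. For populations of at most $N$ units and $m\geq N$ links, and $n\leq N^{1-\delta}$ interviews with $\delta>0$ fixed, the minimax relative error over all adaptive designs is shown to be
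\[
N^{o(1)}\min\{1,\ \sqrt m/n,\ N/n^{3/2}\}.
\]
Hence $N^{o(1)}\min\{\sqrt m,N^{2/3}\}$ interviews are necessary and sufficient for consistency. The same rate holds for the mean of a bounded response. The upper bound rests on a link-tracing Markov chain with bounded expected cost per step whose effective resistances are $N^{o(1)}$ on every connected network.
\end{abstract}

\section{Introduction}

Link-tracing designs are used for populations that have no sampling frame. The design-based size estimators developed for them nevertheless ask a great deal of the initial sample. \cite{Frank1994} assume that all units are equally likely to be selected. \cite{Vincent2017} weakens this to equal probabilities within observed strata. Heterogeneity that the strata miss causes a bias that does not vanish. For example, let the network be a cycle of $N$ units whose two halves are sampled at rates $\alpha$ and $3\alpha$. The one-stratum moment estimator then behaves like $0.8N$ as $\alpha^2N\to\infty$.

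This paper determines, up to a factor $N^{o(1)}$, what can be achieved when every unit has its own unknown selection probability. It is assumed that each draw of a seed gives each undrawn unit probability at least $1/(BN)$, for a constant $B>1$ that need not be known. It is also assumed that links are reciprocated, that the network is connected, and that any nominee can be identified and interviewed. With $m\geq N$ links and $n\leq N^{1-\delta}$ interviews, the minimax relative error is
\begin{align}
N^{o(1)}\min\Big\{1,\ \frac{\sqrt m}{n},\ \frac{N}{n^{3/2}}\Big\}.
\label{rate}
\end{align}

The main consequences are: 1) on networks of bounded average degree, $N^{1/2+o(1)}$ interviews suffice however severe the bottlenecks are, which is the exponent of mark-recapture with equal probabilities; 2) on denser networks heterogeneity has a polynomial worst-case cost, which no design avoids even when $B$ is close to one; 3) this cost stops growing at average degree $N^{1/3}$, so that $N^{2/3+o(1)}$ interviews suffice on every connected network; and 4) estimating a prevalence is, in the worst case, as hard as estimating the size. It is also shown that at least order $N/\log N$ interviews are needed if either connectivity or reciprocity is dropped.

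Without links, heterogeneity is known to be a severe obstacle \citep{Link2003,Raskhodnikova2009,Wu2019}. With links, it has been handled through strata or through parametric models \citep{Felix2015}. Random walk estimators remove the influence of the seeds by mixing, and their cost grows with the mixing or relaxation time \citep{Katzir2011,Kanade2017,BenHamou2018}. That time may exceed $N$ even on bounded-degree networks.

The closest earlier method is the tour estimator, which is based on the return-time formula of \cite{Kac1947}. It was applied to network size by \cite{Massoulie2006} and to a merged set of seeds by \cite{Avrachenkov2015}, who prove unbiasedness and bound the variance through a spectral gap. The estimator below has their form. Walks between uniformly placed seeds also appear in connectivity algorithms, where about $(N/n)^2$ steps are allowed for meeting one of $n$ seeds \citep{Broder1994,Kosowski2013}. What is new here is a chain that removes the dependence on the gap and this quadratic loss, a thinning step for dense networks, and the matching lower bound. The jumps of the chain are related to the rank-based shortcuts of small-world routing \citep{Kleinberg2000,Liben2005,Fraigniaud2010}. \cite{Bukh2026} accelerate walks in a different way, by occasional steering.

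\section{Sampling Design}

Let $U$ be the population. Until Section 4, $N=|U|$ and $m$ is the number of links. Links are undirected. Each unit $x$ has a distinct label, taken from an arbitrary ordered set, and a response $z_x\in[0,1]$. An \emph{interview} of $x$ reveals its label, its response and the labels of its neighbours, which are then said to be \emph{named}. A design can obtain an interview in two ways. It may \emph{trace} a unit that has been named, or it may \emph{draw} a seed. The only assumption on the draws is the following.

\textbf{Assumption A:} Given everything that has happened so far, each unit not yet drawn is returned by the next draw with probability at least $1/(B|U|)$, where $B\geq1$.

Draws may thus be dependent, and may be made with or without replacement. A Poisson number of independent draws whose probabilities depend on the stratum gives the stratified Bernoulli initial sample of \cite{Vincent2017}.

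The proposed design depends only on a budget of $n\geq4$ interviews. Define $s=\lfloor n/4\rfloor$.

\textbf{Stage 1.} Make $s$ draws, and let $K$ consist of the drawn units and their neighbours. Form the \emph{working network} by deleting all links with both ends in $K$ and then joining the first seed to every other member of $K$. Since $K$ is known, an interview reveals the respondent's neighbours in the working network. Components that contain a Stage 1 seed are merged into one component, and the others are unchanged.

\textbf{Stage 2.} Make $s$ further draws. Define the initial sample $S_0$ to be the set of units drawn in the two stages, and $n_0=|S_0|$.

\textbf{Stage 3.} Run tours of the following Markov chain on the working network. Define $q(x)=1+\deg(x)$ and $q(A)=\sum_{x\in A}q(x)$. For $j\geq1$ define $A_j(x)$ to be the list of the first $2^j$ units of a breadth-first search from $x$, with ties broken by label. If the component of $x$ is smaller, the list is the whole component. The list can be found with $2^j$ interviews. It contains every ball around $x$ that has at most $2^j$ units.

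From $x$, the chain moves to a uniformly chosen neighbour with probability $\deg(x)/q(x)$. Otherwise it attempts a jump, as follows.
\begin{enumerate}
\item Choose scale $j\geq1$ with probability $2^{-j}/\{j(j+1)\}$. With the remaining probability stay at $x$.
\item Choose one of the positions $1,\dots,2^j$ uniformly. If that position of $A_j(x)$ holds a unit $y$, and $x\in A_j(y)$, move to $y$. Otherwise stay at $x$.
\end{enumerate}
For $x\neq y$ the transition probability is $c(x,y)/q(x)$, where
\begin{align}
c(x,y)=\mathbf 1\{x,y\text{ are linked}\}+\sum_{j\geq1}\frac{\mathbf 1\{y\in A_j(x),\ x\in A_j(y)\}}{j(j+1)4^j}=c(y,x).
\label{conductance}
\end{align}
An attempt at scale $j$ is charged $2^{j+1}$ interviews and any other step is charged one. These charges cover the interviews made. The expected charge of a step is at most $1+\sum_j2/\{j(j+1)\}=3$, wherever the step starts.

A \emph{tour} $X_0,X_1,\dots,X_\tau$ starts at $x\in S_0$ with probability $q(x)/q(S_0)$, and ends at the first time $\tau\geq1$ at which $X_\tau\in S_0$. Independent tours are run one after another. The design stops when the next step would take the total charge above $n/2$, and the unfinished tour is discarded. At most $n$ interviews are made in the three stages.

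\section{Estimation}

\subsection{Population Size Estimation}

Define $U_0$ to be the union of the components that meet $S_0$, $N_0=|U_0|$, and $Z_0=\sum_{x\in U_0}z_x$. On a connected network $U_0=U$. Each tour gives the statistic
\begin{align}
Y=\sum_{x\in S_0}z_x+q(S_0)\sum_{t=1}^{\tau-1}\frac{z_{X_t}}{q(X_t)}.
\end{align}
Define $\hat Z$ to be the average of $Y$ over the completed tours, or $\sum_{x\in S_0}z_x$ if there are none. The population size estimator $\hat N$ is the case $z\equiv1$.

For $x\in U_0$ define $h(x)$ to be the expected sum of $1/q(X_t)$ over the times $t\geq0$ before the chain started at $x$ first occupies $S_0$. Define $\Phi=\sum_{x\in U_0}h(x)$. Claim 1 of the supplementary materials shows that, conditionally on the draws,
\begin{align}
E[Y]=Z_0,\qquad Var(Y)\leq2q(S_0)\Phi,\qquad E[\tau]=q(U_0)/q(S_0).
\label{moments}
\end{align}
These relations do not use Assumption A. If the number of tours is fixed in place of the budget, then $\hat N$ is exactly unbiased on every connected network, even for a convenience initial sample.

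Precision depends on $\Phi$. It is controlled by the effective resistances of the chain, which Theorem 3 bounds by
\begin{align*}
\Lambda(N)=\exp\big(C_0\sqrt{\log N\,\log\log N}\,\big)=N^{o(1)},
\end{align*}
where $C_0$ is an absolute constant. Claim 2 deduces that, under Assumption A,
\begin{align}
E[\Phi\mid\text{Stage 1}]\leq4B\Lambda(N)N^2/s.
\label{phi}
\end{align}

\textbf{Theorem 1:} Suppose Assumption A holds and $4\leq n\leq N$. Define $M=\min\{N+m,\ BN^2/n\}$. For every undirected network, all responses in $[0,1]$, and $0<\varepsilon\leq1$,
\begin{align*}
P\big(|\hat Z-Z_0|>\varepsilon N\big)\leq10^4\,\frac{\sqrt{B\Lambda(N)M}}{\varepsilon n}.
\end{align*}
In particular, on a connected network the same bound holds for $P(|\hat N-N|>\varepsilon N)$.

\textbf{Proof:} A unit of original degree $k$ lies outside $K$ with probability at most $e^{-sk/(BN)}$, and $ke^{-sk/(BN)}\leq BN/s$. The expected number of links that survive the deletion in Stage 1 is therefore at most $\min\{m,BN^2/s\}$. Fewer than $N$ links are added. Since $s\geq n/8$ and $N\leq M$,
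\begin{align}
E[q(U)]\leq3N+2\min\{m,BN^2/s\}\leq19M.
\label{volume}
\end{align}
At most $N/2$ units are ever drawn, so each Stage 2 draw gives a new unit with conditional probability at least $1/(2B)$. Given Stage 1, $n_0$ is thus stochastically at least $1+\text{Binomial}(s,1/(2B))$. It follows that
\begin{align}
E[1/q(S_0)\mid\text{Stage 1}]\leq E[1/n_0\mid\text{Stage 1}]\leq2B/s.
\label{seeds}
\end{align}

Now condition on all the draws, and extend the tours to an infinite independent sequence. Take $\gamma\geq1$ and define $k_0=\lfloor2\gamma q(S_0)\Phi/(\varepsilon N)^2\rfloor+1$. The running averages $\bar Y_k$ form a reverse martingale. Doob's inequality and (\ref{moments}) give
\begin{align*}
P\Big(\sup_{k\geq k_0}|\bar Y_k-Z_0|>\varepsilon N\Big)\leq\frac{Var(Y)}{k_0\varepsilon^2N^2}\leq\frac1\gamma.
\end{align*}
The first $k_0$ tours have expected charge at most $3k_0q(U)/q(S_0)$. By Markov's inequality, the probability that they are not all completed is at most
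\begin{align*}
\frac{6q(U)}{n}\bigg(\frac{2\gamma\Phi}{\varepsilon^2N^2}+\frac1{q(S_0)}\bigg).
\end{align*}
The quantity $q(U)$ is determined by Stage 1. Average first over Stage 2 using (\ref{phi}) and (\ref{seeds}), and then over Stage 1 using (\ref{volume}). With $\xi=\sqrt{B\Lambda(N)M}/(\varepsilon n)$ this gives
\begin{align*}
P\big(|\hat Z-Z_0|>\varepsilon N\big)\leq\frac1\gamma+\frac{114M}{n}\cdot\frac{10\gamma B\Lambda(N)}{s\varepsilon^2}\leq\frac1\gamma+9120\gamma\xi^2.
\end{align*}
If $\xi\geq1$ the theorem is trivial. Otherwise take $\gamma=1/\xi$.$\ \ \ \Box$

On a disconnected network the target $N_0$ omits the components that have no seed. Assumption A gives $E[N-N_0]\leq\sum_F|F|e^{-2s|F|/(BN)}$, where the sum is over the components $F$ of the original network.

\subsection{Population Mean Estimation}

The estimator of $\bar z=\sum_{x\in U}z_x/N$ is $\hat Z/\hat N$, with both terms computed from the same tours. Since $0\leq\hat Z\leq\hat N$,
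\begin{align}
\bigg|\frac{\hat Z}{\hat N}-\bar z\bigg|\leq\frac{|\hat Z-N\bar z|+|\hat N-N|}{N}.
\label{mean}
\end{align}
On a connected network Theorem 1 bounds both terms on the right.

\section{Minimax Result}

From here on $N$ and $m$ are upper bounds, and the true size is $|U|$. A design may be randomized, may interleave draws and tracing adaptively, and may use any number of waves. Define $\varepsilon^*=\varepsilon^*(n,N,m,B)$ to be the infimum of those $\varepsilon$ for which some design with at most $n$ interviews, and some estimator $\tilde N$, satisfy
\begin{align*}
P\big(\big|\tilde N-|U|\big|>\varepsilon|U|\big)\leq1/4
\end{align*}
for every connected labelled network with at most $N$ units and $m$ links, all responses in $[0,1]$, and every draw mechanism satisfying Assumption A. Define
\begin{align*}
R=\min\{\sqrt m/n,\ N/n^{3/2}\}.
\end{align*}

\textbf{Theorem 2:} Fix $B>1$. There are positive constants $c,C,N_1$, depending only on $B$, such that the following hold for all $N\geq N_1$, $m\geq N$ and $n\geq1$.
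\begin{enumerate}
\item[(a)] $\varepsilon^*\leq C\sqrt{\Lambda(N)}\,\min\{1,R\}$.
\item[(b)] If $D$ is an integer with $4\leq D\leq\frac12\sqrt{\log N}$ and $n\leq N^{1-2/D}$, then
\[
\varepsilon^*\geq c\,4^{-D}\min\{1,\ N^{-1/(2D)}R\}.
\]
\end{enumerate}
Both statements also hold for the minimax absolute error in estimating $\bar z$, defined in the same way.

\textbf{Proof:} The estimator zero shows that $\varepsilon^*\leq1$, which also settles (a) for $n<8$. For $n\geq8$, spend $\lfloor n/2\rfloor$ interviews on a breadth-first search from one seed. If the search exhausts the population, report the exact value. Otherwise $|U|>\lfloor n/2\rfloor$, and the design of Section 2 is run with budget $\lfloor n/2\rfloor$, using that seed as its first draw. The bound in Theorem 1 increases with the size and the number of links. Together with (\ref{mean}) it gives (a). Part (b) is proved in Section 6.$\ \ \ \Box$

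Fix $\delta>0$. The choice $D=\lfloor\frac12\sqrt{\log N}\rfloor$ gives the rate (\ref{rate}), uniformly over $m\geq N$ and $n\leq N^{1-\delta}$. A fixed $D$ locates the threshold for consistency, $n^*=\min\{\sqrt m,N^{2/3}\}$. If $n\geq N^\delta n^*$ then $R\leq N^{-\delta}$, and $\varepsilon^*\to0$ by (a). If $n\leq N^{-\delta}n^*$ then $R\geq N^\delta$, and (b) with a fixed $D\geq\max\{6,1/\delta\}$ keeps $\varepsilon^*$ bounded away from zero.

Neither assumption on the network can simply be removed. Claim 5 shows that at least order $N/\log N$ interviews are needed for networks with no links. It shows the same for sparse, strongly connected networks of one-way nominations.

\section{Markov Chain Resistance Bound}

For a real function $f$ on the units, define $\mathcal E(f)=\sum c(x,y)\{f(x)-f(y)\}^2$, where the sum is over unordered pairs and $c$ is given by (\ref{conductance}). The effective resistance between $x$ and $y$ is the supremum of $\{f(x)-f(y)\}^2$ subject to $\mathcal E(f)\leq1$. Without jumps it is of order $N$ between the ends of a path. With jumps it is always small.

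\textbf{Theorem 3:} There is an absolute constant $C_0$ with the following property. In every undirected network with at most $N$ units, $N\geq3$, all units $x,y$ of the same component and all functions $f$ satisfy
\begin{align*}
\{f(x)-f(y)\}^2\leq\Lambda(N)\,\mathcal E(f).
\end{align*}

The proof is an induction on the volume of a ball around the pair. Stretches of a shortest path that have few units nearby are crossed by the induction hypothesis. Everything between the first and the last crowded point of the path is crossed by one jump.

\textbf{Proof:} Restrict attention to the component, and suppose $\mathcal E(f)\leq1$. Define $\Ball(x,r)$ to be the set of units within network distance $r$ of $x$. Define $b=\lceil\log_2N\rceil$, take an integer $1\leq a\leq b$, and set $V_i=2^{ai}$. Call an ordered pair $(x,y)$ \emph{$i$-short} if
\begin{align*}
\dist(x,y)\leq1\qquad\text{or}\qquad|\Ball(x,5\,\dist(x,y))|\leq V_i.
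\end{align*}
Define $\omega_i$ to be the maximum of $|f(x)-f(y)|$ over $i$-short pairs. Linked pairs have $c(x,y)\geq1$, so $\omega_0\leq1$. Once $V_i$ reaches the size of the component, all pairs are $i$-short.

Fix $i$ with $V_i$ less than that size. Define $r(x)$ to be the least integer $r$ with $|\Ball(x,r)|>V_i$. Then $1\leq r(x)\leq2^b$.

\emph{Step 1. Let $\sigma>0$, and let $x_0,\dots,x_\ell$ be a shortest path with $\ell\leq2\sigma$ and $r(x_t)>\sigma$ for all $t<\ell$. Then $|f(x_0)-f(x_\ell)|\leq20\omega_i$.}

Since $\max\{1,\lfloor\sigma/5\rfloor\}\geq\sigma/10$, the path can be cut into at most 20 pieces of length at most $\max\{1,\lfloor\sigma/5\rfloor\}$. Consider a piece that starts at $x_t$. Either it has length one, or five times its length is at most $\sigma<r(x_t)$. In both cases its ends form an $i$-short pair.

\emph{Step 2. For each $x$ there is a set $W\subseteq\Ball(x,2r(x))$ with $|W|>V_i$ such that $|f(x)-f(u)|\leq20(b+1)\omega_i$ for all $u\in W$.}

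Start at $v_0=x$. If $\Ball(v_t,r(v_t))$ contains a unit $v$ with $r(v)\leq r(v_t)/2$, let $v_{t+1}$ be such a unit nearest to $v_t$. Step 1 with $\sigma=r(v_t)/2$ applies to a shortest path from $v_t$ to $v_{t+1}$. If there is no such unit, stop and take $W=\Ball(v_t,r(v_t))$. Step 1 then applies to a shortest path from $v_t$ to any $u\in W$. Each move at least halves $r$, so there are at most $b$ moves. Every $u\in W$ is within distance $\sum_tr(v_t)\leq2r(x)$ of $x$.

\emph{Step 3. The maxima satisfy}
\begin{align}
\omega_{i+1}\leq40(b+2)\omega_i+3b2^a.
\label{recursion}
\end{align}

Let $(x,y)$ be $(i+1)$-short, with $\ell=\dist(x,y)$. The case $\ell\leq1$ is immediate, so suppose $\ell\geq2$. Then $|\Ball(x,5\ell)|\leq2^j$, where $j=a(i+1)\leq2b-1$. Fix a shortest path from $x$ to $y$. If $r>\ell/2$ all along it, Step 1 suffices. Otherwise let $x'$ and $y'$ be its first and last units with $r\leq\ell/2$. Step 1, applied from each end, bounds $|f(x)-f(x')|$ and $|f(y)-f(y')|$ by $20\omega_i$.

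Let $W\subseteq\Ball(x',\ell)$ and $W'\subseteq\Ball(y',\ell)$ be the sets given by Step 2 for $x'$ and $y'$. Any $u\in W$ and $u'\in W'$ are within $3\ell$ of each other and within $2\ell$ of $x$. The balls of radius $3\ell$ around them lie in $\Ball(x,5\ell)$, and so have at most $2^j$ units. Hence $u'\in A_j(u)$ and $u\in A_j(u')$. By (\ref{conductance}),
\begin{align*}
\sum_{u\in W}\sum_{u'\in W'}\{f(u)-f(u')\}^2\leq2j(j+1)4^j\,\mathcal E(f)\leq8b^24^aV_i^2.
\end{align*}
The sum has more than $V_i^2$ terms, so some pair has $|f(u)-f(u')|\leq3b2^a$. Adding the increments along $x,x',u,u',y',y$ proves (\ref{recursion}).

Finally, define $Q=40(b+2)$. After at most $\lceil b/a\rceil$ applications of (\ref{recursion}) all pairs are short, and
\begin{align*}
\max_{x,y}|f(x)-f(y)|\leq2^{a+1}Q^{\lceil b/a\rceil}.
\end{align*}
With $a=\min\{b,\lceil\sqrt{b\log_2Q}\rceil\}$ the right side is $\exp\{O(\sqrt{b\log b})\}$.$\ \ \ \Box$

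If the original network is connected and has diameter $\ell$, the working network has diameter at most $\ell+2$. Resistance never exceeds distance, so $\Lambda(N)$ may then be replaced by $\ell+2$ in Claim 2 and Theorem 1.

\section{Least Favourable Populations}

Theorem 2(b) is proved by constructing two random populations that differ in size but give nearly the same data. The difference lies in the number of long paths attached to a dense core. The draws cannot count these paths, because their selection probabilities have matching moments. This device is taken from lower bounds for support size \citep{Raskhodnikova2009,Wu2019}. Tracing cannot count them either, because their entrances are hidden among the nominations of the core.

In this section $N$ is sufficiently large, and $c$, $C$ and the constants implied by $\asymp$ depend only on $B$.

\subsection{Construction}

Define $T=N^{1/D}$, $\eta=\min\{1,B-1\}$, $H=\lfloor N/4\rfloor$, $p=1/(2BH)$, and
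\begin{align*}
L=\Big\lfloor\frac{H}{nDT}\Big\rfloor,\qquad J=\Big\lfloor\frac{\eta H}{DL}\Big\rfloor,\qquad d=\Big\lfloor\min\Big\{\frac mN,\frac N{200n}\Big\}\Big\rfloor.
\end{align*}
The conditions on $D$ and $n$ give $T\geq\max\{e^{4D},e^{2\sqrt{\log N}}\}$ and $N/n\geq T^2$. Therefore
\begin{align}
L\geq2,\quad d\geq1,\quad J\asymp nT,\quad JL\asymp N/D,\quad JL\leq H,\quad\sqrt{Nd}\asymp nR.
\label{sizes}
\end{align}
For $\theta\in[0,1]$, a random population is built from the following units.
\begin{enumerate}
\item There are $H$ \emph{hubs}, linked in a path. They have response one, and all other units have response zero.
\item There are $H$ \emph{ordinary} units. Each is linked to $d$ hubs chosen independently and uniformly, with repetitions merged.
\item There are $J$ \emph{gates}. Each is linked to one uniformly chosen hub. Gate $a$ has a weight $W_a$ with
\begin{align*}
P(W_a=w)=2^{-D}\binom Dw\{1+\theta(-1)^w\},\qquad w=0,\dots,D.
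\end{align*}
If $W_a\geq1$, the gate is the first unit of a path of $L$ units, called its \emph{arm}. The other $L-1$ units of the arm are \emph{tail} units. If $W_a=0$, the gate has no further links.
\end{enumerate}
Hubs and tail units have fixed labels. Ordinary units and gates receive a uniformly random permutation of a fixed set of $H+J$ labels. All these choices are independent. The network is connected, $2H\leq|U|\leq3H\leq N$, and there are at most $3dH\leq m$ links.

Given the population, the draws are independent, and each does one of the following.
\begin{enumerate}
\item For each hub or ordinary unit, with probability $p$ it returns that unit.
\item For each $a$, with probability $DLp$ it makes an \emph{arm trial} at $a$. The trial succeeds with probability $W_a/D$, and then returns a uniformly chosen unit of the arm.
\item For each $a$, with probability $4p$ it makes a \emph{leaf trial} at $a$. The trial succeeds with probability $\mathbf 1\{W_a=0\}/(2+2\theta)$, and then returns the gate.
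\end{enumerate}
These options have total probability at most $1/B+2JDLp\leq(1+\eta)/B\leq1$. With the remaining probability, and after any failed trial, the draw returns the first hub. Every unit has probability at least $p\geq1/(B|U|)$, so Assumption A holds.

\subsection{Proof of the Lower Bound}

Fix a design with at most $n$ interviews. Define $P_\theta$ to be the law of its data, averaged over the random population. Claim 4 bounds the Kullback--Leibler divergence by
\begin{align}
KL(P_\theta\,\|\,P_0)\leq C\theta^2\Big(1+\frac{Jn}{Nd}\Big).
\label{KL}
\end{align}
Take $\theta=c_1\{1+Jn/(Nd)\}^{-1/2}$, with $c_1\leq1$ small enough that the divergence is at most $0.1$. By Pinsker's inequality the total variation distance between $P_\theta$ and $P_0$ is less than $0.23$.

Let $J_0$ be the number of gates of weight zero, so that $|U|=2H+JL-(L-1)J_0$. This count is binomial with mean $J2^{-D}$ under $P_0$, and with mean $J2^{-D}+g$ under $P_\theta$, where $g=J\theta2^{-D}$. By (\ref{sizes}),
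\begin{align*}
g^2/J\geq c\,4^{-D}\min\{J,Nd/n\}\geq c\,4^{-D}T\geq c\sqrt T\to\infty.
\end{align*}
Chebyshev's inequality thus puts $J_0$ within $g/4$ of its mean with probability at least $0.95$ under either law. Define $\Delta=(L-1)g/4$, and let $N_*$ be the midpoint of the two expectations of $|U|$. Then $|U|\geq N_*+\Delta$ under $P_0$, and $|U|\leq N_*-\Delta$ under $P_\theta$, each with probability at least $0.95$.

Suppose an estimator achieved a relative error $\varepsilon<\Delta/N$ with probability $3/4$ on every population of the class. Comparing it with $N_*$ would identify the law with probability at least $0.7$ in both cases. The total variation distance would then be at least $0.4$, a contradiction. Hence, by (\ref{sizes}),
\begin{align*}
\varepsilon^*\geq\frac\Delta N\geq\frac{c\,\theta}{D2^D}\geq c\,4^{-D}\min\bigg\{1,\sqrt{\frac{Nd}{Jn}}\bigg\}\geq c\,4^{-D}\min\{1,T^{-1/2}R\}.
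\end{align*}
The population mean is $\bar z=H/|U|$. On the same two events it lies on opposite sides of $H/N_*$, at distance at least $H\Delta/N^2\geq\Delta/(5N)$. The same argument therefore applies to the mean.$\ \ \ \Box$

\section{Discussion}

On a connected network with reciprocated links, the selection probabilities of the seeds do not have to be modelled. A lower bound on them is enough, and the investigator need not know it. For sparse networks the worst-case cost of this robustness is a subpolynomial factor. For dense networks it is polynomial, because the few nominations that lead to poorly connected groups are hard to pick out.

The design asks more of fieldwork than the one-wave design of \cite{Vincent2017}. Respondents must identify all of their contacts, nominees must respond, and a tour may run for many waves. The results describe what is attainable under these conditions. The constants have not been optimized, and no claim is made about performance for populations of a few hundred units. Nonresponse and errors in nominations deserve separate study.

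The upper and lower bounds differ by a factor $\exp\{O(\sqrt{\log N\log\log N})\}$. Whether this factor can be reduced to a power of $\log N$ remains open.

\section{Supplementary Materials}

\textbf{Claim 1}: For any nonempty $S_0$, the relations (\ref{moments}) hold.

\textbf{Proof}: Let $V=U_0\setminus S_0$. The claim is immediate if $V$ is empty. Otherwise define $\mathcal L$ to be the $V\times V$ matrix with off-diagonal entries $-c(x,y)$ and diagonal entries $\sum_{y\in U,\,y\neq x}c(x,y)$. For $f$ supported on $V$ it satisfies $f^\top\mathcal Lf=\mathcal E(f)$. Every component of $U_0$ meets $S_0$, so $\mathcal L$ is positive definite. Define $G=\mathcal L^{-1}$.

If $P_V$ is the transition matrix restricted to $V$, then $\mathcal L=\text{diag}(q)(I-P_V)$. The expected number of visits to $y$ before $S_0$ is reached, starting from $x\in V$, is therefore $G(x,y)q(y)$. Hence
\begin{align}
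h=G\mathbf 1\ \text{ on }V,\qquad\Phi=\mathbf 1^\top G\mathbf 1.
\label{green}
\end{align}
By the symmetry of $c$, the first step of a tour lands on $x\in V$ with probability
\begin{align*}
\sum_{v\in S_0}c(v,x)/q(S_0)=(\mathcal L\mathbf 1)(x)/q(S_0).
\end{align*}
The expected number of visits of a tour to $y\in V$ is thus $(\mathbf 1^\top\mathcal LG)(y)\,q(y)/q(S_0)=q(y)/q(S_0)$. Summing over $y$ gives $E[Y]$ and $E[\tau]$. By the Markov property,
\begin{align*}
E\bigg[\Big(\sum_{t=1}^{\tau-1}\frac1{q(X_t)}\Big)^2\bigg]\leq2E\bigg[\sum_{t=1}^{\tau-1}\frac1{q(X_t)}\sum_{t'=t}^{\tau-1}\frac1{q(X_{t'})}\bigg]=2E\bigg[\sum_{t=1}^{\tau-1}\frac{h(X_t)}{q(X_t)}\bigg]=\frac{2\Phi}{q(S_0)}.
\end{align*}
Since $0\leq z\leq1$, multiplying by $q(S_0)^2$ bounds $Var(Y)$.$\ \ \ \Box$

\bigskip

\textbf{Claim 2}: Under Assumption A, with $N=|U|\geq3$, inequality (\ref{phi}) holds.

\textbf{Proof}: The seeds are added one at a time, much as in the analysis of randomly pivoted Cholesky factorization \citep{Chen2022}. Condition on Stage 1, which fixes the working network, and write $\Lambda=\Lambda(N)$. For a current seed set $S$, define $G$ and $h$ as above with $S$ in place of $S_0$.

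The function $f=G(\cdot,v)$, extended by zero, has $\mathcal E(f)=G(v,v)=f(v)$. It vanishes at a seed in the component of $v$. Theorem 3 therefore gives $G(v,v)\leq\Lambda$. Since $G$ is positive definite, all its entries are at most $\Lambda$.

Extend $h$ to $U$ by setting $h=2\Lambda|F|$ on each component $F$ that has no seed. Define $\Psi(S)=\sum_{x\in U}h(x)$, so that $\Phi\leq\Psi(S_0)$ and $\Psi(S)\leq2\Lambda N^2$. It is claimed that for every $v\notin S$,
\begin{align}
\Psi(S)-\Psi(S\cup\{v\})\geq h(v)^2/(4\Lambda).
\label{drop}
\end{align}
Suppose first that the component of $v$ has a seed. Removing row and column $v$ from $\mathcal L$ changes the entries of its inverse to $G(x,y)-G(x,v)G(v,y)/G(v,v)$. By (\ref{green}) the decrease in $\Psi$ is $h(v)^2/G(v,v)\geq h(v)^2/\Lambda$. Suppose instead that the component $F$ of $v$ has no seed. Its contribution then falls from $2\Lambda|F|^2$ to at most $\Lambda|F|^2$, and $\Lambda|F|^2=h(v)^2/(4\Lambda)$. This proves (\ref{drop}).

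Let $\Psi_t$ be the value after $t$ draws of Stage 2. Recall that $h=0$ on $S$. Assumption A, inequality (\ref{drop}) and the Cauchy--Schwarz inequality give
\begin{align*}
E[\Psi_{t+1}\mid\text{past}]\leq\Psi_t-\frac1{4\Lambda BN}\sum_{v\in U}h(v)^2\leq\Psi_t-\frac{\Psi_t^2}{4\Lambda BN^2}.
\end{align*}
By Jensen's inequality, $u_t=E[\Psi_t]/(4\Lambda BN^2)$ satisfies $u_{t+1}\leq u_t(1-u_t)$. Also $u_0\leq1/2$. Induction gives $u_t\leq1/(t+2)$, and the case $t=s$ proves the claim.$\ \ \ \Box$

\bigskip

The next two claims concern the construction of Section 6. At any moment, one of the $H+J$ permuted labels is called \emph{fresh} if it has been neither interviewed nor named by a tail unit. A \emph{probe} is a traced interview of a fresh label that belongs to a gate.

\textbf{Claim 3}: For any design with at most $n$ interviews and any $\theta\in[0,1]$, the expected number of probes is at most $2nJ/(dH)+1$.

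\textbf{Proof}: Condition on the weights, on the randomization of the design, and on which unit each draw returns (but not on its label). The labelling and the links to the hubs remain random. Consider the history before some interview. Let $I$ be the set of hubs interviewed so far, and $t=|I|<H$. For a fresh label $v$, let $I_v\subseteq I$ be the hubs that have named it. Call $v$ \emph{silent} if $I_v$ is empty.

Given the labelling, the probability of the history is a product of two factors. The first is the product, over fresh labels $v$, of the probability that the hubs of the unit labelled $v$ meet $I$ exactly in $I_v$. The second does not change when two fresh labels exchange units. The terms of the first factor are as follows.
\begin{center}
\begin{tabular}{lcc}
 & $I_v=\emptyset$ & $|I_v|=1$\\\hline
Gate & $1-t/H$ & $1/H$\\
Ordinary unit & $(1-t/H)^d$ & at least $(d/H)(1-t/H)^{d-1}$\\\hline
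\end{tabular}
\end{center}
Suppose the design now traces a fresh label $v$. This label has been named by a hub, and it can belong to a gate only if $|I_v|=1$. In that case, exchanging $v$ with a silent label $v'$ shows that
\begin{align*}
P(v\text{ gate},\ v'\text{ ordinary}\mid\text{history})\leq d^{-1}P(v\text{ ordinary},\ v'\text{ gate}\mid\text{history}).
\end{align*}
Sum over the $\nu$ silent labels, of which at most $J$ are gates. This gives
\begin{align*}
(\nu-J)P(v\text{ gate}\mid\text{history})\leq J/d.
\end{align*}
Whenever $\nu\geq J+H/2$, the interview is therefore a probe with conditional probability at most $2J/(dH)$.

The number of non-hub neighbours of a hub is a sum $X$ of independent indicators with mean at most $2d$. Chernoff's bound states that $P(X\geq k)\leq2^{-k}$ for $k\geq6E[X]$. Take $k=12d+2\log_2N$. With probability at least $1-1/N$ no hub has more than $k$ such neighbours. On that event each interview removes at most $k$ labels from the silent set. For large $N$,
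\begin{align*}
nk\leq0.06N+2N(\log_2N)/T^2\leq H/2,
\end{align*}
so $\nu\geq J+H/2$ throughout. The complementary event adds at most $n/N\leq1$ to the expectation.$\ \ \ \Box$

\bigskip

\textbf{Claim 4}: Inequality (\ref{KL}) holds for all $\theta\in[0,1]$.

\textbf{Proof}: Generate $n$ draws in advance, to be used in order as the design requests them. Let $\Gamma$ consist of the labelling, all links to hubs, the randomization of the design, the option chosen by each draw, and the position in the arm that each arm trial would return. Then $\Gamma$ is independent of the weights and its law does not depend on $\theta$. Let $O_a$ record the success or failure of each trial at gate $a$. Given $\Gamma$, the pairs $(W_a,O_a)$ are independent.

Let $k_a$ and $\ell_a$ be the numbers of arm trials and leaf trials at $a$. Call $a$ \emph{crowded} if $k_a\geq D$ or $\ell_a\geq2$. Reveal the following in order: $\Gamma$; all the $O_a$, together with $W_a$ for crowded $a$; and then $W_a$ for each gate as it is probed. These quantities determine the data. Indeed, a gate that is first interviewed other than by a probe was either drawn or named by a tail unit, and in both cases it is already known whether it has an arm. It is therefore enough to bound the divergence of the revealed quantities. This is done by the chain rule, using the fact that $KL$ is at most the $\chi^2$ divergence.

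\emph{Gates that are not crowded.} The probability of any pattern of outcomes of the arm trials is a polynomial in $W_a$ of degree less than $D$. Every such polynomial $\pi$ satisfies $\sum_w(-1)^w\binom Dw\pi(w)=0$, so the law of the pattern does not depend on $\theta$. If there is a leaf trial, it succeeds with probability $2^{-D}(1+\theta)/(2+2\theta)=2^{-D-1}$, and its success forces all arm trials to fail. Thus $O_a$ has the same law for $\theta$ as for $0$, and contributes nothing.

\emph{Crowded gates.} The weight contributes at most $\theta^2$. Given the weight, arm trials contribute nothing and each leaf trial contributes at most $\theta^2$. Moreover,
\begin{align*}
(1+\ell_a)\mathbf 1\{a\text{ is crowded}\}\leq3\binom{\ell_a}2+2\binom{k_a}D.
\end{align*}
The right side has expectation at most $24n^2p^2+2(nDLp)^D$. Since $nDLp\leq1/T$ and $T^D=N\geq J$, the crowded gates contribute at most $\theta^2(24Jn^2p^2+2)$ in total.

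\emph{Probes.} The gate to be probed is determined by what has already been revealed, and no gate is probed twice. A crowded gate contributes nothing further. For any other gate, $W_a$ has its conditional law given $\Gamma$ and $O_a$. Because the law of $O_a$ does not depend on $\theta$, the conditional likelihood ratio of $W_a$ equals the joint likelihood ratio of $(W_a,O_a)$. If $W_a=0$ and there is a leaf trial, this ratio is $1$ after a success and $1+2\theta$ after a failure. In all other cases it is $1\pm\theta$. Each probe therefore contributes at most $4\theta^2$.

Combining these bounds with Claim 3 gives
\begin{align*}
KL(P_\theta\,\|\,P_0)\leq\theta^2\Big(24Jn^2p^2+\frac{8nJ}{dH}+6\Big).
\end{align*}
Since $p\leq C/N$ and $n\leq N/d$, this is (\ref{KL}).$\ \ \ \Box$

\bigskip

\textbf{Claim 5}: Fix $B>1$. There is $c>0$ such that, for large $N$, no design with $n\leq cN/\log N$ interviews attains relative error $c$ with probability $3/4$, under all mechanisms satisfying Assumption A, on either of these classes of populations with at most $N$ units: (i) those with no links; (ii) strongly connected directed networks with at most $N$ nominations, where an interview lists the units that the respondent nominates.

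\textbf{Proof}: Theorem 2 of \cite{Wu2019} includes the following statement. Over distributions $\mu$ whose nonzero masses are all at least $1/k$, estimating the support size with error less than $k/4$ and probability $0.9$ requires at least order $k/\log k$ independent observations.

Take $H=\lfloor N/4\rfloor$ and $k=\lfloor\min\{1,B-1\}H\rfloor$. Given such a $\mu$, let the population consist of a centre, $H$ leaves and the support of $\mu$. A draw follows $\mu$ with probability $k/(k+H+1)$, and is otherwise uniform on the centre and the leaves. Assumption A holds. For (i) there are no links. For (ii) every other unit nominates the centre, the centre nominates every leaf, and one uniformly chosen leaf also nominates the whole support of $\mu$.

Any design can be simulated from $n$ observations from $\mu$ by answering as though there were no special leaf. The simulation is exact unless that leaf is interviewed, which has probability at most $n/H$. If $c$ is small, a design as in the claim would thus estimate the support size within $k/5$ with probability at least $2/3$. The median of a bounded number of repetitions raises this probability to $0.9$. For small $c$ this contradicts the cited bound.$\ \ \ \Box$

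\end{document}
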